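# Weakly dense Mann iterations of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the usual assumptions on the scalars, every norm accumulation point of a Mann iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$ of a nonexpansive self-mapping of a closed convex set is a fixed point. We show that this fails completely for accumulation points in the weak topology. For each $\delta>0$ there are a uniformly convex and uniformly smooth norm on $\ell^2$, within a factor $1+\delta$ of the usual one, and a nonexpansive mapping all of whose Mann iterations with $\sum\alpha_n=\infty$ tend to infinity in norm and are weakly dense. Every infinite-dimensional Banach space has an equivalent norm and a closed subspace carrying such a mapping. On $\ell^p$ with its usual norm, $3<p<\infty$, there is a nonexpansive mapping whose Mann iterations tend to infinity while the midpoints of pairs of iterates are norm dense.

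*Keywords:* Mann iteration; nonexpansive mapping; weak accumulation point; renorming

*Classification:* 47H09, 47H10, 46B03

## 1. Introduction

The process introduced by W. R. Mann [14] assigns to a mapping $T$, an initial point $x_0$ and scalars $\alpha_n\in[0,1]$ the sequence

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n. \tag{1}$$

Suppose that $T$ is a nonexpansive self-mapping of a closed convex set, and that the scalars have infinite sum and stay away from 1. S. Ishikawa [10] proved that $\|x_n-Tx_n\|\to0$ when $\{x_n\}$ is bounded. Following work in [2] and [4], A. Hester and C. H. Morales [9] obtained two results that assume no boundedness and hold in every normed space. The iteration is either bounded or tends to infinity in norm. If it has an accumulation point, then that point is fixed and is the limit of the iteration.

In infinite dimensions one usually expects only weak convergence of (1), see [15]. It is therefore natural to ask the following.

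*Is every accumulation point of a Mann iteration in the weak topology a fixed point? Can the escape of an unbounded iteration be detected by linear functionals?*

In a uniformly convex space the limit of a weakly convergent *subsequence* is a fixed point, by [9] and Browder's demiclosedness principle [5]. This does not answer the question, since a sequence that tends to infinity may have weak accumulation points. The classical example is $\{\sqrt n\,e_n\}$ in $\ell^2$, see [11].

We answer both questions in the negative, in three ways. First, after an arbitrarily small change of the norm of $\ell^2$, which keeps it uniformly convex and uniformly smooth, *every* point can be a weak accumulation point of *every* Mann iteration of one fixed point free nonexpansive mapping (see Theorem 1).

Second, the same behavior occurs on a closed subspace of any infinite-dimensional Banach space, after renorming (see Theorem 2). This gives a characterization of finite dimension.

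Third, in $\ell^p$ with its usual norm, $3<p<\infty$, an iteration can tend to infinity while every nonzero functional is unbounded on it both above and below (see Theorem 3).

All spaces are regarded as real, and $|\cdot|$ denotes a Hilbert norm or the associated operator norm. From now on, a *Mann iteration* is any sequence (1) with

$$\alpha_n\in[0,1],\qquad \sigma_n=\sum_{i<n}\alpha_i\to\infty .$$

Picard iterations are thus included. Iterations that are compared with each other share the same scalars. For $s\ge0$, we write $n(s)$ for the least $n$ with $\sigma_n\ge s$, so that $s\le\sigma_{n(s)}<s+1$. A point is a *weak accumulation point* of $\{x_n\}$ if each of its weak neighborhoods contains $x_n$ for infinitely many $n$.

## 2. Preliminaries

The first lemma is standard. Its last part is the argument of [9, Lemma 6].

**Lemma 1.** *Let $X$ be a normed space, $T\colon X\to X$ be nonexpansive, and $\{x_n\}$ be a Mann iteration of $T$.*

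(a) *The sequence $\|x_n-Tx_n\|$ does not increase.*

(b) *If $\{y_n\}$ is a Mann iteration of a mapping $S$ and $\|Ty_n-Sy_n\|\le r$ for all $n$, then $\|x_n-y_n\|\le\|x_0-y_0\|+r\sigma_n$.*

(c) *If $\|x_n-Tx_n\|\to0$ and $\{x_n\}$ is unbounded, then $\|x_n\|\to\infty$.*

**Proof:** For (a), note that
$$\|x_{n+1}-Tx_{n+1}\|\le\|x_{n+1}-Tx_n\|+\|x_n-x_{n+1}\|=\|x_n-Tx_n\|.$$
Part (b) follows from $\|x_{n+1}-y_{n+1}\|\le\|x_n-y_n\|+\alpha_nr$. With $S=I$ it gives $\|x_n-w\|\le\|x_0-w\|+\sigma_n\|w-Tw\|$ for every $w$. If $\{x_n\}$ had a bounded subsequence, letting $w$ run through it would show that $\{x_n\}$ is bounded. □

**Lemma 2.** *If $\omega\in\mathbb R$ and $\kappa\in[0,1]$, then*

$$\Big|\prod_{j<n}\big(1-\alpha_j+\alpha_j(1-\kappa)e^{\mathrm i\omega}\big)-e^{\mathrm i\omega\sigma_n}\Big|\le(\kappa+\omega^2)\sigma_n .$$

**Proof:** Each factor has modulus at most 1. Since $|e^{\mathrm it}-1-\mathrm it|\le t^2/2$, the $j$-th factor differs from $e^{\mathrm i\omega\alpha_j}$ by at most $\alpha_j(\kappa+\omega^2)$. □

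**Lemma 3.** *Let $Y$ be a normed space and let $S\colon Y\to Y$ be $(1-c)$-Lipschitz, where $0<c<1$. Let $z\in Y$, $g=z-Sz$, and*

$$y_0=0,\qquad y_{n+1}=(1-\alpha_n)y_n+\alpha_n(Sy_n+\chi_ng),\qquad\chi_n\in[0,1].$$

*Suppose that $1\le L\le s$ and that $\chi_n=1$ whenever $s-L\le\sigma_n<s$. Then*

$$\|y_{n(s)}-z\|\le(\|z\|+\|g\|/c)\,e^{-c(L-1)} .$$

**Proof:** We have
$$\|y_{n+1}-z\|\le(1-c\alpha_n)\|y_n-z\|+\alpha_n(1-\chi_n)\|g\| .$$
By induction, $\|y_n-z\|\le\|z\|+\|g\|/c$ for all $n$. The last term vanishes for $n(s-L)\le n<n(s)$, and the corresponding scalars add up to at least $L-1$. □

**Lemma 4.** *Let $0<\theta\le1$ and $0<\kappa<c<1$. There are $q\ge2$ and $c'\in(0,1)$ such that the norm*

$$N(a,b)=\Big((a^2+b^2)^{q/2}+(1+\theta)^q|b|^q\Big)^{1/q}$$

*on $\mathbb R^2$ satisfies, for all $a,b\ge0$,*

$$\sqrt{a^2+b^2}\le N(a,b)\le(1+\theta)^2\sqrt{a^2+b^2}, \tag{2}$$

$$N\big((1-c)a+c\theta b,\ (1-\kappa)b\big)\le(1-c')N(a,b). \tag{3}$$

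**Proof:** Inequality (2) holds once $2^{1/q}\le1+\theta$. Put $\lambda=1-\kappa/c$. As $q\to\infty$,
$$N(\theta,\lambda)\to\max\big\{\sqrt{\theta^2+\lambda^2},\,(1+\theta)\lambda\big\}<1+\theta .$$
So for large $q$ we have $N(\theta,\lambda)=\mu(1+\theta)$ with $\mu<1$. The vector on the left of (3) equals $(1-c)(a,b)+cb(\theta,\lambda)$, and $(1+\theta)b\le N(a,b)$. Hence (3) holds with $c'=c(1-\mu)$. □

## 3. Edelstein

M. Edelstein [7] built a fixed point free isometry of $\ell^2$ from plane rotations that become slower and slower. We borrow this idea, but we damp the rotations slightly and couple them. Whenever a new block of coordinates is far from its initial position, it pulls all the earlier coordinates to a prescribed target.

We begin with the passage from finitely many blocks to infinitely many.

**Lemma 5 (Limit).** *Let $X_0$ and $X_k=X_{k-1}\oplus E_k$, $k\ge1$, be finite-dimensional subspaces with dense union in a Banach space $X$. Let $T_k\colon X_k\to X_k$ and $G_k\colon E_k\to X_k$ satisfy*

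$$T_k(y+u)=T_{k-1}y+G_k(u),\qquad y\in X_{k-1},\ u\in E_k. \tag{4}$$

*Assume that each $T_k$ is nonexpansive, and is also $(1-c_k)$-Lipschitz for some norm $\|\cdot\|_k$ on $X_k$ and some $c_k\in(0,1)$. Let $\Sigma_k\subset[k,\infty)$ be finite nonempty sets, put $H_0=1$ and $H_k=\max(\Sigma_1\cup\dots\cup\Sigma_k)$, and assume that*

$$\|G_k(0)\|\le C2^{-k}/H_{k-1}$$

*for a constant $C$. Then there is a nonexpansive $T\colon X\to X$ all of whose Mann iterations satisfy $\|x_n-Tx_n\|\to0$ and*

$$\lim_{k\to\infty}\ \max_{s\in\Sigma_k}\|x_{n(s)}-x^k_{n(s)}\|=0, \tag{5}$$

*where $\{x^k_n\}_n$ is the Mann iteration of $T_k$ starting at $0$.*

**Proof:** For $x\in X_k$ and $l\ge k$, (4) gives $T_lx=T_kx+\sum_{k<j\le l}G_j(0)$. So $T=\lim T_l$ exists on $\bigcup X_k$, is nonexpansive there, and extends to $X$. Moreover,

$$\|Tx-T_kx\|\le r_k:=C2^{-k}/H_k,\qquad x\in X_k. \tag{6}$$

We claim that $\|a_n-b_n\|\to0$ for any two Mann iterations of $T$. By Lemma 1(b) with $r=0$, it suffices to treat $a_0,b_0\in X_k$. Let $l\ge k$. By (4), if $a,b\in X_l$ and $a-b\in X_k$, then $T_la-T_lb\in X_k$ and
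$$\|T_la-T_lb\|_k\le(1-c_k)\|a-b\|_k .$$
Thus the Mann iterations of $T_l$ from $a_0$ and $b_0$ differ at step $n$ by a vector of $X_k$ whose $\|\cdot\|_k$-norm is at most $e^{-c_k\sigma_n}\|a_0-b_0\|_k$. As $l\to\infty$, these iterations converge termwise to $\{a_n\}$ and $\{b_n\}$, by (6) and Lemma 1(b). Since $X_k$ is finite-dimensional, the claim follows.

Now let $\{x_n\}$ be any Mann iteration of $T$. Let $\{a_n\}$ be the one that starts at the fixed point of $T_k$. By (6) and Lemma 1(a), $\|a_n-Ta_n\|\le r_k$. The claim gives $\limsup\|x_n-Tx_n\|\le r_k$ for every $k$.

Finally, let $\{b_n\}$ be the iteration of $T$ that starts at $0$. For $s\in\Sigma_k$, Lemma 1(b) gives
$$\|b_{n(s)}-x^k_{n(s)}\|\le r_k(H_k+1)\le2C2^{-k}.$$
As $n(s)\ge k$ and $\|x_n-b_n\|\to0$, we obtain (5). □

In each application we take $X_0\ne\{0\}$, $E_k\neq\{0\}$, and *targets* $z_k\in X_{k-1}$ such that every point of $X$ is the limit of a subsequence of $\{z_k\}$. The targets can be chosen while the spaces are being built. Indeed, list the finitely supported rational sequences so that each occurs infinitely often and the $k$-th is supported in $\{1,\dots,k\}$. Extend a basis of $X_{k-1}$ to one of $X_k$ at each step, and let $z_k$ have the $k$-th listed sequence as its coordinates.

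The next lemma describes one block.

**Lemma 6 (Torus).** *Let $Y,S,c,z,g$ be as in Lemma 3, and let $R\ge1$, $d\in\mathbb N$, $0<\varepsilon\le1$. Let $b_1,\dots,b_d$ be the unit vectors of $E=\mathbb C^d$, and put*

$$\xi=R(b_1+\dots+b_d),\qquad\chi(u)=\min\Big\{1,\ \max_j|u(j)|/R\Big\}.$$

*There are $\kappa\in(0,c)$, a diagonal unitary matrix $W$ and numbers $s_1,\dots,s_d\ge1/\varepsilon$ with the following properties. If $B=(1-\kappa)W$ and*

$$G(u)=\chi(u)g+\xi+B(u-\xi),$$

*then $|B-I|\le\varepsilon$, $G(0)\in E$ and $|G(0)|\le\varepsilon$. Moreover, every Mann iteration $\{y_n+u_n\}$ of the mapping $y+u\mapsto Sy+G(u)$ on $Y\oplus E$ that starts at $0$ satisfies*

$$\|y_{n(s_j)}-z\|\le\varepsilon,\qquad|u_{n(s_j)}-2Rb_j|\le\varepsilon,\qquad j=1,\dots,d .$$

**Proof:** Fix rationally independent $\beta_1,\dots,\beta_d\in(0,1]$ and put $U(t)=R\sum_j(1-e^{\mathrm i\beta_jt})b_j$. By Kronecker's theorem and continuity, there are $t_1,\dots,t_d\ge1$ and $\tau\in(0,1)$ such that
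$$|U(t)-2Rb_j|\le\varepsilon/2\qquad\text{whenever }|t-t_j|\le\tau .$$
For small $\omega>0$, set
$$W=\operatorname{diag}(e^{\mathrm i\beta_j\omega}),\qquad\kappa=\omega^2,\qquad s_j=t_j/\omega .$$
Then $|B-I|\le\omega+\omega^2$ and $G(0)=(I-B)\xi$.

The sequence $\{u_n\}$ is a Mann iteration of $u\mapsto\xi+B(u-\xi)$. So Lemma 2 gives $|u_n-U(\omega\sigma_n)|\le2|\xi|\omega^2\sigma_n$. If $|\sigma_n-s_j|\le\tau/\omega$, it follows that
$$|u_n-2Rb_j|\le\varepsilon/2+2|\xi|(t_j+1)\omega .$$
For small $\omega$ the right side is at most $\varepsilon$, and then $\chi(u_n)=1$. These indices include $n(s_j)$ once $\tau/\omega\ge1$. Lemma 3 with $L=\tau/\omega$ gives the estimate for $y_{n(s_j)}$ when $\omega$ is small. None of the conditions on $\omega$ depends on the scalars $\alpha_n$. □

**The construction.** Start from a nonzero finite-dimensional space $(X_0,\|\cdot\|_0)$, with $T_0=0$ and $c_0=1/2$. Suppose that $T_{k-1}$ is $(1-c_{k-1})$-Lipschitz on $(X_{k-1},\|\cdot\|_{k-1})$, and put $g_k=z_k-T_{k-1}z_k$. Step $k$ consists of the following choices, in this order.

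1. Choose $\theta_k\in(0,1]$ and a positive integer $R_k\ge\|g_k\|_{k-1}/(c_{k-1}\theta_k)$. Put $d_k=k^2R_k^2$, and let $E_k$ be a copy of $\mathbb C^{d_k}$.
2. Choose $0<\varepsilon_k\le2^{-k}/H_{k-1}$. Apply Lemma 6 to $T_{k-1},z_k,R_k,d_k,\varepsilon_k$. Denote the resulting objects by $\kappa_k,B_k,\chi_k,G_k,b_{k,j},s_{k,j}$, and put $\Sigma_k=\{s_{k,j}:j\le d_k\}$. Define $T_k$ on $X_k=X_{k-1}\oplus E_k$ by (4).
3. Apply Lemma 4 to $\theta_k,\kappa_k,c_{k-1}$, obtaining $N_k$ and $c_k$. Put $\|y+u\|_k=N_k(\|y\|_{k-1},|u|)$.

The function $\chi_k$ is $1/R_k$-Lipschitz. Hence, if $a=\|y-y'\|_{k-1}$ and $b=|u-u'|$, the two components of $T_k(y+u)-T_k(y'+u')$ have norms at most

$$(1-c_{k-1})a+c_{k-1}\theta_kb\qquad\text{and}\qquad(1-\kappa_k)b. \tag{7}$$

By (3), $T_k$ is $(1-c_k)$-Lipschitz for $\|\cdot\|_k$, and the construction continues. The numbers $\theta_k$ and $\varepsilon_k$ may be taken as small as we wish.

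**Lemma 7 (Accumulation).** *Suppose that $\bigcup X_k$ is dense in a Banach space $X$, that every $T_k$ is nonexpansive for the norm of $X$, and that for some constant $C$ and all $k\geq1$,*

$$\|u\|\le C|u|\quad(u\in E_k),\qquad\varepsilon_k\|y\|\le C2^{-k}\|y\|_{k-1}\quad(y\in X_{k-1}). \tag{8}$$

*Then there is a nonexpansive $T\colon X\to X$ with the following property.*

**(W)** *Every Mann iteration of $T$ satisfies $\|x_n-Tx_n\|\to0$ and $\|x_n\|\to\infty$, and has every point of the space as a weak accumulation point.*

**Proof:** The hypotheses of Lemma 5 hold. Let $T$ be the resulting mapping and $\{x_n\}$ be a Mann iteration of $T$. Then $\|x_n-Tx_n\|\to0$. By (5), (8) and Lemma 6,

$$\lim_{k\to\infty}\ \max_{j\le d_k}\|x_{n(s_{k,j})}-z_k-2R_kb_{k,j}\|=0. \tag{9}$$

Let $z\in X$, and let $f_1,\dots,f_m\in X^*$ have norm at most 1. The vectors $b_{k,j}$ are orthonormal in $E_k$, so (8) gives $\sum_jf_i(b_{k,j})^2\le C^2$. Hence for each $k$ there is $j=j(k)$ with
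$$\sum_{i=1}^mf_i(2R_kb_{k,j})^2\le\frac{4R_k^2C^2m}{d_k}=\frac{4C^2m}{k^2}.$$
Let $k\to\infty$ along a subsequence for which $z_k\to z$. Then $n_k=n(s_{k,j(k)})\to\infty$, and (9) gives $f_i(x_{n_k})\to f_i(z)$ for every $i$. So $z$ is a weak accumulation point. In particular $\{x_n\}$ is unbounded, and Lemma 1(c) gives $\|x_n\|\to\infty$. □

## 4. Main results

The closest positive results concern Picard iterations, and therefore cover (1) with constant scalars. E. Kohlberg and A. Neyman [12] found a functional $f$ with $f(T^nx)\to\infty$ whenever $\inf_x\|x-Tx\|>0$. B. Lins [13] obtained such a functional for every fixed point free nonexpansive self-mapping of a closed convex set in a finite-dimensional space. A. W. Gutiérrez and A. Karlsson [8, Theorem 4.1] showed that the orbit of $0$ under any nonexpansive self-mapping of $\ell^1$ lies in a half-space.

In the other direction, Edelstein's isometry has an unbounded Picard orbit that returns arbitrarily near its initial point. Averaging removes this effect even in the weak topology (see Example 2). E. K. Ryu [17] showed that the directions $x_n/\|x_n\|$ need not converge. K. C. Chan and R. Sanders [6] constructed a linear operator with a weakly dense orbit of increasing norm, but a linear operator with an unbounded orbit is not nonexpansive for any equivalent norm. We have not found a weakly dense orbit of a nonexpansive mapping in the literature.

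**Theorem 1 (Density).** *For every $\delta>0$ there are a uniformly convex and uniformly smooth norm on $\ell^2$ satisfying*

$$|x|\le\|x\|\le(1+\delta)|x|,$$

*and a mapping $T\colon\ell^2\to\ell^2$ that is nonexpansive for this norm and has property* (W).

**Proof:** Carry out the construction with $X_0$ the first coordinate axis, $\|\cdot\|_0=|\cdot|$, and $E_k$ the span of the next $2d_k$ coordinates. Let $P_k$ be the orthogonal projection onto $X_k$, and define norms on $\ell^2$ by
$$\nu_k(x)=\big(\|P_kx\|_k^2+|x-P_kx|^2\big)^{1/2}.$$
Then $\nu_0=|\cdot|$, and (2) gives $\nu_{k-1}\le\nu_k\le(1+\theta_k)^2\nu_{k-1}$. Since $N_l(a,0)=a$ for $a\geq0$, we have $\nu_l=\|\cdot\|_k$ on $X_k$ whenever $l\ge k$.

Each $\|\cdot\|_k$ is strictly convex and smooth. Indeed, with $q$ the exponent in $N_k$,
$$\|y+u\|_k^q=\nu_{k-1}(y+u)^q+(1+\theta_k)^q|u|^q .$$
By induction the first term is strictly convex and differentiable, and the second is convex and differentiable. Thus $\nu_k$ is the $\ell^2$-sum of a Hilbert norm and a finite-dimensional strictly convex smooth norm. So it is uniformly convex and uniformly smooth.

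We choose the $\theta_k$ so that both properties pass to the limit. For a norm $\nu$, write
$$\gamma_\nu(\varepsilon)=\sup\Big\{\nu\Big(\frac{x+y}2\Big):\nu(x),\nu(y)\le1,\ \nu(x-y)\ge\varepsilon\Big\},$$
$$\varrho_\nu(\tau)=\sup\Big\{\frac{\nu(x+\tau y)+\nu(x-\tau y)}2-1:\nu(x),\nu(y)\le1\Big\}.$$
If $\nu_k\le\nu\le(1+t)\nu_k$ with $t\le1$, then
$$\gamma_\nu(2/k)\le(1+t)\gamma_{\nu_k}(1/k),\qquad1+\varrho_\nu(\tau)\le(1+t)(1+\varrho_{\nu_k}(\tau)).$$
After step $k$, pick $\tau_k>0$ with $\varrho_{\nu_k}(\tau_k)\le\tau_k/k$. Then pick $t_k\in(0,1]$ so small that every norm $\nu$ between $\nu_k$ and $(1+t_k)\nu_k$ satisfies

$$\gamma_\nu(2/k)<1,\qquad\varrho_\nu(\tau_k)\le2\tau_k/k. \tag{10}$$

Put $t_0=\delta$, and at step $l$ require that
$$(1+\theta_l)^2\le\min_{k<l}(1+t_k)^{2^{-l}} .$$

The norm $\|\cdot\|=\lim\nu_l$ then lies between $\nu_k$ and $(1+t_k)\nu_k$ for every $k\geq0$. For $k=0$ this is the asserted estimate. By (10), the norm is uniformly convex. It is uniformly smooth because $\varrho_\nu(\tau)/\tau$ is nondecreasing in $\tau$. It agrees with $\|\cdot\|_k$ on $X_k$, so each $T_k$ is nonexpansive and (8) holds with $C=1+\delta$. Lemma 7 completes the proof. □

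In terms of the Hilbert norm, this mapping satisfies $|T^nx-T^ny|\le(1+\delta)|x-y|$ for all $n$.

In a general Banach space, the norms $\|\cdot\|_k$ need not be uniformly equivalent to the given norm. We use instead a supremum over products of linear maps, in the manner of G.-C. Rota and G. Strang [16]. The products remain bounded because the blocks evolve on widely separated time scales, an idea familiar from multipliers on conditional bases [3].

**Theorem 2 (Renorming).** *Every infinite-dimensional Banach space $X$ has an equivalent norm, a closed infinite-dimensional subspace $K$, and a mapping $T\colon K\to K$ that is nonexpansive for the new norm and has property* (W) *in $K$.*

**Proof:** Let $\|\cdot\|_X$ be the given norm, and let $X_0$ be a one-dimensional subspace. Put $m_0=1$. At step $k$, choose $A_k\ge1$ with $\|y\|_X\le A_k\|y\|_{k-1}$ on $X_{k-1}$, and take $\theta_k=2^{-k}/A_k$.

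By Mazur's lemma, there is a closed subspace of finite codimension all of whose elements $u$ satisfy
$$\|y\|_X\le(1+2^{-k-1})\|y+u\|_X,\qquad y\in X_{k-1}.$$
By Dvoretzky's theorem, we can place $E_k$ in that subspace so that $|u|\le\|u\|_X\le2|u|$ on $E_k$. Both results can be found in [1]. Take
$$\varepsilon_k=\frac{2^{-k}}{A_kH_{k-1}m_{k-1}} .$$
After the step, choose an integer $m_k>m_{k-1}$ with $(1-\kappa_k)^{m_k}\le2^{-k}$. Then

$$|B_k^n-I|\le2^{-k}\quad(n\le m_{k-1}),\qquad|B_k^n|\le2^{-k}\quad(n\ge m_k). \tag{11}$$

Write $x\in\bigcup X_k$ as a finite sum $\sum_{k\ge0}u_k$, with $u_0\in X_0$ and $u_k\in E_k$. The projections $P_kx=\sum_{l\le k}u_l$ have norm at most $\prod_{l\geq1}(1+2^{-l-1})<2$. In particular, $|u_k|\le4\|x\|_X$ for $k\ge1$. Let $\mathcal M$ be the set of linear maps
$$Mx=\sum_{k\ge1}\big(B_ku_k+\varphi_k(u_k)g_k\big),$$
where each $\varphi_k$ is a real linear functional on $(E_k,|\cdot|)$ of norm at most $1/R_k$. The estimate (7) applies equally to these maps. So, by induction, each $M$ maps $X_k$ into itself and is $(1-c_k)$-Lipschitz for $\|\cdot\|_k$.

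Let $M_1,\dots,M_n\in\mathcal M$ with $n\ge1$. For $u\in E_k$ we have $M_i\cdots M_1u=B_k^iu+y_i$, where $y_i\in X_{k-1}$, $y_0=0$ and
$$\|y_i\|_{k-1}\le(1-c_{k-1})\|y_{i-1}\|_{k-1}+c_{k-1}\theta_k|u| .$$
Hence $\|y_n\|_{k-1}\le\theta_k|u|$, and $\|y_n\|_X\le2^{-k}|u|$. Summing over the blocks,
$$\Big\|M_n\cdots M_1x-\sum_{l\ge1}B_l^nu_l\Big\|_X\le4\|x\|_X .$$
Choose $k$ with $m_{k-1}\le n<m_k$, and write
$$\sum_{l\ge1}B_l^nu_l=B_k^nu_k+(x-P_kx)+\Big(\sum_{1\le l<k}B_l^nu_l+\sum_{l>k}(B_l^n-I)u_l\Big).$$
Using (11), the three terms have norms at most $8\|x\|_X$, $3\|x\|_X$ and $8\|x\|_X$. Therefore
$$\|x\|=\sup\big\{\|M_n\cdots M_1x\|_X:n\ge0,\ M_i\in\mathcal M\big\}$$
is a norm on $\bigcup X_k$ with $\|x\|_X\le\|x\|\le23\|x\|_X$. Every $M\in\mathcal M$ is nonexpansive for it. The norm extends by continuity to the closure $K$ of $\bigcup X_k$. It then extends to the equivalent norm $\inf_{w\in K}(\|w\|+23\|x-w\|_X)$ on $X$.

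Let $x,x'\in X_k$. Since $\chi_l$ is $1/R_l$-Lipschitz, we can choose the functionals so that $\varphi_l(u_l-u_l')=\chi_l(u_l)-\chi_l(u_l')$. Then $T_kx-T_kx'=M(x-x')$, so $T_k$ is nonexpansive. Finally, (8) holds with $C=46$, and Lemma 7 applies in $K$. □

Combining Theorem 2 with [9] and [13], we obtain a converse to the theorem of Lins.

**Corollary 1.** *For a Banach space $X$ the following are equivalent. In* (b) *and* (c), *$\{x_n\}$ ranges over the Mann iterations with $\alpha_n=1/2$ of all self-mappings of closed convex subsets of $X$ that are nonexpansive for some equivalent norm.*

(a) *$X$ is finite-dimensional.*

(b) *Every weak accumulation point of $\{x_n\}$ is a fixed point.*

(c) *If $\{x_n\}$ is unbounded, then $f(x_n)\to\infty$ for some $f\in X^*$.*

**Proof:** Assume (a). Then (b) is [9, Theorem 3], and (c) is the theorem of Lins applied to $(I+T)/2$. If (a) fails, the mapping of Theorem 2 has unbounded iterations, and hence no fixed point. Since $0$ is a weak accumulation point of these iterations, both (b) and (c) fail. □

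We turn to $\ell^p$, where the norm may not be changed. The damping must now be strong enough to make the coupling nonexpansive, yet weak enough for the new block to complete a turn almost unchanged. We achieve both by damping a single coordinate of a cyclic shift.

**Lemma 8 (Shift).** *Let $3<p<\infty$ and $\varepsilon>0$, and let $Y,S,c,z,g$ be as in Lemma 3. There are $m\in\mathbb N$, a mapping $G\colon\ell^p_m\to Y\oplus_p\ell^p_m$ with $\|G(0)\|\le\varepsilon$, and numbers $s_+,s_-\ge1/\varepsilon$ with the following properties. The mapping $y+u\mapsto Sy+G(u)$ has Lipschitz constant less than 1, and each of its Mann iterations starting at $0$ satisfies*

$$\Big\|\frac{x_{n(s_+)}+x_{n(s_-)}}2-z\Big\|\le\varepsilon .$$

**Proof:** Since $p>3$, we can fix $\tau>0$ with $(p-1)(\frac12-\tau)>1$. For large $m$, put
$$\omega=\frac{2\pi}m,\qquad R=m^{1-\tau-1/p},\qquad\rho=\frac R{\sqrt m},\qquad\kappa=\frac{2\|g\|^p}{c^{p-1}\rho^p},\qquad\lambda=1-m^{-2}.$$
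As $m\to\infty$,

$$\kappa\to0,\qquad m^{1/p}\frac Rm=m^{-\tau}\to0,\qquad m^{1/p}\kappa\rho=O\big(m^{1-(p-1)(1/2-\tau)}\big)\to0. \tag{12}$$

We may assume that $\kappa\le1$ and $\lambda^p\ge1/2$.

Index the coordinates of $\ell^p_m$ by $\mathbb Z/m\mathbb Z$, and let $e_0$ be the unit vector at $0$. Put $(Ww)(j)=w(j+1)$, $\xi(j)=R\sin\omega j$ and $h(t)=\max\{-\rho,\min\{t,\rho\}\}$. Define
$$G(u)=\frac{|h(u(0))|}{\rho}\,g+\lambda W\big(u+\xi-\kappa h(u(0))e_0\big)-\xi .$$
Then $\|G(0)\|\le m^{1/p}R(\omega+m^{-2})$, which tends to $0$ by (12).

*The Lipschitz constant.* For two points $y+u$ and $y'+u'$, put
$$a=\|y-y'\|,\quad b=\|u-u'\|_p,\quad D=|u(0)-u'(0)|,\quad\Delta=|h(u(0))-h(u'(0))| .$$
By convexity, the $p$-th power of the distance between the $Y$-components of the images is at most
$$\big((1-c)a+\|g\|\Delta/\rho\big)^p\le(1-c)a^p+\tfrac12\kappa\Delta^p .$$
The function $h$ is nondecreasing and $\Delta\le D$. So the correction at coordinate $0$ replaces $D$ by $D-\kappa\Delta$, and
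$$(D-\kappa\Delta)^p\le D^{p-1}(D-\kappa\Delta)\le D^p-\kappa\Delta^p .$$
The $\ell^p_m$-components therefore contribute at most $\lambda^p(b^p-\kappa\Delta^p)$. The total is at most $(1-c)a^p+\lambda^pb^p$, as required.

*The new block.* Let $x_n=y_n+u_n$ start at $0$, and put $w_n=u_n+\xi$ and $L_n=(1-\alpha_n)I+\alpha_nW$. Note that $w_n(0)=u_n(0)$. By induction $\|w_n\|_\infty\le R$, and so
$$w_{n+1}=L_nw_n-\alpha_n\kappa h(w_n(0))We_0+\alpha_nv_n,\qquad\|v_n\|_\infty\le Rm^{-2}.$$
The matrices $L_n$ commute and are doubly stochastic. It follows that
$$\|w_n-L_{n-1}\cdots L_0\xi\|_\infty\le\kappa\rho\|Q_n\|_\infty+Rm^{-2}\sigma_n,\qquad Q_n=\sum_{i<n}\alpha_iL_{n-1}\cdots L_{i+1}We_0 .$$

Since $\alpha_i(I-W)=I-L_i$, telescoping gives
$$(I-W)Q_n=We_0-L_{n-1}\cdots L_0We_0 .$$
This vector has $\ell^1$-norm at most 2, so any two coordinates of $Q_n$ differ by at most 2. The coordinates are nonnegative with mean $\sigma_n/m$. Hence $\|Q_n\|_\infty\le4$ when $\sigma_n\le2m$.

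The vector $\xi$ is the imaginary part of the eigenvector $(Re^{\mathrm i\omega j})_j$ of $W$. Lemma 2, applied without damping, now gives

$$\max_j|w_n(j)-R\sin\omega(j+\sigma_n)|\le\zeta:=\frac{(8\pi^2+2)R}m+4\kappa\rho,\qquad\sigma_n\le2m. \tag{13}$$

By (12), $\zeta/\rho\to0$ and $m^{1/p}\zeta\to0$.

*The two iterates.* Put $s_\pm=m\pm\sqrt m$. If $m$ is large and $|\sigma_n-s_\pm|\le\sqrt m/2$, then $\sqrt m/2\le|\sigma_n-m|\le m/4$. Thus $|\sin\omega\sigma_n|\ge2/\sqrt m$, and (13) gives $|u_n(0)|\ge2\rho-\zeta\ge\rho$. The coefficient of $g$ equals 1 at these steps. By Lemma 3 with $L=\sqrt m/2$, both points $y_{n(s_\pm)}$ tend to $z$ as $m\to\infty$.

By (13), $w_{n(s_\pm)}(j)$ is within $\zeta+R\omega$ of $R\sin\omega(j\pm\sqrt m)$. The mean of these two values is $\xi(j)\cos(\omega\sqrt m)$, and $1-\cos(\omega\sqrt m)\le2\pi^2/m$. Therefore
$$\Big\|\frac{u_{n(s_+)}+u_{n(s_-)}}2\Big\|_p\le m^{1/p}\Big(\zeta+\frac{(2\pi+2\pi^2)R}m\Big)\to0 .$$
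All the estimates are uniform in the scalars, so any sufficiently large $m$ will do. □

**Theorem 3 (Midpoints).** *Let $3<p<\infty$, and give $\ell^p$ its usual norm. There is a nonexpansive $T\colon\ell^p\to\ell^p$ such that every Mann iteration of $T$ satisfies $\|x_n-Tx_n\|\to0$ and $\|x_n\|\to\infty$, while*

$$\Big\{\frac{x_m+x_n}2:m,n\ge N\Big\}$$

*is norm dense in $\ell^p$ for every $N$. In particular, $\liminf f(x_n)=-\infty$ and $\limsup f(x_n)=\infty$ for every nonzero $f\in(\ell^p)^*$.*

**Proof:** Let $X_0$ be the first coordinate axis and $T_0=0$. At step $k$, apply Lemma 8 to $T_{k-1}$ with target $z_k$ and $\varepsilon=2^{-k}/H_{k-1}$. Let $E_k$ be spanned by the next $m$ coordinates, define $T_k$ by (4), and put $\Sigma_k=\{s_+,s_-\}$.

Lemma 5 gives a nonexpansive $T$ whose Mann iterations satisfy $\|x_n-Tx_n\|\to0$. By (5), the distance from $z_k$ to the midpoint of the two iterates $x_{n(s)}$, $s\in\Sigma_k$, tends to $0$. Their indices are at least $k$, so the midpoints of every tail are dense. This implies the assertion about functionals. It also shows that $\{x_n\}$ is unbounded, and Lemma 1(c) gives $\|x_n\|\to\infty$. □

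Thus neither the theorem of Lins nor the half-space theorem of Gutiérrez and Karlsson extends to $\ell^p$ for $3<p<\infty$, even for the averaged mapping $(I+T)/2$.

## 5. Remarks

We close with one classical space in which (W) needs no renorming, and two situations that limit the results above.

**Example 1.** Property (W) occurs in the space $c_0$ of complex null sequences with its usual norm. Carry out the construction on consecutive blocks of coordinates with $\theta_k=1/2$, and replace the norm in its third step by the supremum norm. For that norm, $\chi_k$ is still $1/R_k$-Lipschitz and the diagonal matrix $B_k$ has norm $1-\kappa_k$. So (7) holds with $b=\|u-u'\|_\infty$, and we may take $c_k=\min\{c_{k-1}/2,\kappa_k\}$. Lemma 7 applies with $C=1$.

**Example 2.** The mappings in Theorems 1–3 cannot be affine. Suppose that $T$ is affine and nonexpansive and that $\|x_n-Tx_n\|\to0$. For each $\varepsilon>0$, the set $\{x:\|x-Tx\|\le\varepsilon\}$ is closed and convex and contains a tail of the iteration. Hence every weak accumulation point, and every limit of midpoints of later and later iterates, is a fixed point. This covers Edelstein's isometry when the scalars stay away from 1, since $\|x_n-Tx_n\|$ then tends to $\inf_x\|x-Tx\|=0$ by [4, Theorem 3].

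**Example 3.** Theorem 3 is false for $p=2$. Consider a Mann iteration of a nonexpansive self-mapping of a Hilbert space, with constant scalars and $|x_n-Tx_n|\to0$. Then $|x_{i+1}-x_{j+1}|\le|x_i-x_j|$ for all $i,j$. For $h\le m\le n$, let $z,D$ be the midpoint and length of the segment $[x_m,x_n]$, and let $z',D'$ be those of $[x_{m-h},x_{n-h}]$. We have
$$D'\le|x_0-x_{n-m}|\le|x_0-x_n|+|x_n-x_{n-m}|\le|x_0-x_n|+|x_0-x_m| .$$
The parallelogram law gives $D'^2\le D^2+4|x_0-z|^2$. Applied to $|x_h-x_m|\le|x_0-x_{m-h}|$ and $|x_h-x_n|\le|x_0-x_{n-h}|$, it also gives
$$D^2+4|x_h-z|^2\le D'^2+4|x_0-z'|^2 .$$
Hence $|x_h-z|^2\le|x_0-z|^2+|x_0-z'|^2$. For fixed $h$, we have $z-z'\to0$ as $m\to\infty$. So if $|x_0-z|\le C$ for pairs with $m$ arbitrarily large, then $|x_h-x_0|\le(1+\sqrt2)C$ for every $h$, and the iteration is bounded.

Theorem 3 is also false for $p=1$, by [8]. We do not decide whether it holds for $1<p<2$ or $2<p\le3$, nor whether property (W) itself can occur in $\ell^p$ with its usual norm when $3<p<\infty$.
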